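# Global Robust Adaptive Attitude Tracking on SO(3) with Delayed Measurements below a Disturbance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies attitude tracking for a fully actuated rigid body with an unknown inertia matrix, bounded disturbances, and noisy measurements that arrive with a known delay $h$. We assume known bounds $\lambda_m,\lambda_M$ on the principal moments, a command with bounded angular velocity and acceleration, and no torque saturation. We construct a controller that, from every initial attitude and angular velocity, makes the tracking errors and the inertia estimation error at most proportional to the disturbance and noise bounds after an explicit finite time. The delay may be of any length, provided that $\delta h^2/\lambda_m$, where $\delta$ bounds the disturbance, and the scaled noise are below a constant. This constant depends only on $\lambda_M/\lambda_m$ and on the command bounds in units of $h$. Conversely, if $\delta h^2(1/\lambda_m-1/\lambda_M)>8\pi$, there is an admissible body whose angular velocity no controller can keep bounded against all such disturbances. For a constant command, exact measurements and fixed $\lambda_M/\lambda_m>1$, the tracking accuracy and the settling time are of optimal worst-case order.

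## I. Introduction

Attitude controllers for spacecraft and aerial vehicles work with imperfect information. The mass distribution is known only roughly, unmodeled torques act on the body, and measurements may reach the controller late.

Without delay, the first two difficulties have been studied extensively on the rotation group $\mathsf{SO}(3)$. Sanyal et al. [2] obtained almost global tracking without an inertia model, for disturbances of known frequencies. Lee [1, Proposition 8] treated arbitrary bounded disturbances. His result bounds the attitude, angular velocity and inertia estimation errors when the initial errors lie in a sublevel set of a Lyapunov function. For a known inertia and constant disturbances, the region of attraction was later enlarged by switching [3] and by shifting the command [4]. All of these controllers use the current state.

Delayed attitude feedback has mostly been analyzed with functionals of Lyapunov–Krasovskii type [5]–[8], including inertia uncertainty in [8]. These works do not need the exact value of the delay. They certify stabilization under delay-dependent conditions, which in [5], [6] restrict the initial state. Predictor feedback globally compensates a known delay of any length when the model is exact [9], [10]. Robust versions are available under a global Lipschitz condition [11], with a compact absorbing set [12], or in a semi-global sense [13].

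Euler's equation is in general not globally Lipschitz, and the free body has no compact absorbing set. Near a spin about the intermediate axis, a small error is amplified during the delay by a factor that is exponential in the spin rate. A direct estimate of the prediction error therefore tolerates only uncertainties that vanish as the initial angular velocity grows.

In this paper, we extend the result of [1] to all initial states and to delayed, noisy measurements, for commands with bounded angular velocity and acceleration. The disturbance and noise must lie below a threshold that is independent of the initial state. The controller first estimates the inertia with three torque pulses. It then removes a fast tumble by repeatedly spinning the body *up* about a stable axis, where prediction errors grow only linearly in the spin rate, and braking against the predicted momentum. Finally, it tracks the command by replanning once per delay. We also prove that a threshold on the disturbance is unavoidable, even with a known inertia and unlimited torque. To our knowledge, neither this global result nor its converse was known.

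Several ingredients are borrowed. The last stage combines the sampled predictor of [10] with a shifted command as in [4]. Least-squares estimation is standard [14], and the periodicity of free rotation is classical [15, §37]. The detour through a more favorable trajectory is in the spirit of Coron's return method [16]. Thresholds beyond which no feedback succeeds are known for other problems, such as sampled-data control of uncertain nonparametric systems [17].

Section II states the problem. Section III constructs the controller and proves the main result, Proposition 7. Section IV gives two examples that limit the performance of every controller.

## II. Attitude Dynamics with Delayed Measurements

Let $R\in\mathsf{SO}(3)$ be the attitude of the body and $\Omega\in\mathbb R^3$ its angular velocity in the body frame. They satisfy

$$
J\dot\Omega+\Omega\times J\Omega=u+\Delta,\qquad \dot R=R\hat\Omega, \tag{1}
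$$

where $u$ is the control torque, $\Delta$ is a measurable disturbance, and $\hat xy=x\times y$. We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,e_2,e_3$ for the standard basis.

The command is a $C^2$ curve $R_d$ in $\mathsf{SO}(3)$ with $\dot R_d=R_d\hat\Omega_d$. The sensors produce measurable signals $R_y(t)\in\mathsf{SO}(3)$ and $\Omega_y(t)\in\mathbb R^3$ for $t\ge0$.

A *controller with delay* $h>0$ is any deterministic rule that produces a locally integrable torque, where $u(t)$ depends only on $t$, the command on $[0,t]$, and the measurements on $[0,t-h]$. In particular, it has no measurement before time $h$.

**Assumption 1.** The matrix $J$ is constant and symmetric, and $\lambda_mI\le J\le\lambda_MI$ for known positive constants $\lambda_m,\lambda_M$.

**Assumption 2.** There are constants $\delta,\nu_R,\nu_\Omega\ge0$ such that $\|\Delta\|\le\delta$, $\|R_y-R\|\le\nu_R$ and $\|\Omega_y-\Omega\|\le\nu_\Omega$ at all times.

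**Assumption 3.** There is a constant $\omega\ge 0$ such that $h\|\Omega_d\|\le\omega$ and $h^2\|\dot\Omega_d\|\le\omega$ at all times.

Our controller does not use $\delta,\nu_R,\nu_\Omega$ or $\omega$. Define the dimensionless quantities

$$
\rho=\frac{\lambda_M}{\lambda_m},\qquad \mu=\frac{\delta h^2}{\lambda_m}+\nu_R+h\nu_\Omega .
$$

Following [1], let $e_\Omega=\Omega-R^TR_d\Omega_d$ and $\tilde J=J-\bar J$, where $\bar J$ is the estimate of $J$. We measure the attitude error by $\|R-R_d\|$. Up to a constant factor it dominates the error vector $e_R$ of [1], and it vanishes only at $R=R_d$. The nominal torque of the command is $u_d=J\dot\Omega_d+\Omega_d\times J\Omega_d$.

Equation (1) keeps its form in the *normalized variables* $t/h$, $h\Omega$, $J/\lambda_m$, $h^2u/\lambda_m$ and $h^2\Delta/\lambda_m$. We use them in all constructions and proofs. Thus $h=1$, $I\le J\le\rho I$, and the disturbance and both measurement errors are at most $\mu$.

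For a symmetric matrix $M$, let $f_M(x)=x\times Mx$, and let $\Phi^M_t$ be the flow of $f_M$. This flow preserves $\|x\|$ and $x\cdot Mx$. With $A=J^{-1}$, the momentum $p=J\Omega$ satisfies $\|\Omega\|\le\|p\|\le\rho\|\Omega\|$ and, almost everywhere,

$$
\dot p=f_A(p)+u+\Delta,\qquad \Big|\frac{d}{dt}\|p\|\Big|\le\|u\|+\|\Delta\|. \tag{2}
$$

Hence every controller with delay yields a unique solution for all $t\ge0$, constructed one delay interval at a time. We will also use the inequality

$$
\|f_M(x)-f_{M'}(x')\|\le\|M\|(\|x\|+\|x'\|)\|x-x'\|+\|M-M'\|\,\|x'\|^2. \tag{3}
$$

## III. Geometric Tracking Control on SO(3) with Delay

We first bound the error in predicting a fast rotation, and then describe the three stages of the controller. Choices that are not unique are made by any fixed rule.

### A. Prediction Error Dynamics

Let $B$ be symmetric with eigenvalues $b_1\le b_2\le b_3$. A *spin axis* of $B$ is a unit eigenvector for $b_3$ if $b_3-b_2\ge b_2-b_1$, and a unit eigenvector for $b_1$ otherwise. The next estimate is uniform over all bodies, including those with equal or nearly equal principal moments.

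**Proposition 4.** Let $A,B$ be symmetric with $0\le B\le I$, let $s$ be a spin axis of $B$, and let $K\ge1$. Suppose that $\dot p=f_A(p)+\Delta$ on $[0,1]$ with $\|p(0)-Ks\|\le K/5$. If $q_0\in\mathbb R^3$ satisfies

$$
\eta:=\|p(0)-q_0\|+K\|A-B\|+\sup_{[0,1]}\|\Delta\|\le\frac1{400},
$$

then, for an absolute constant $C_0$,

$$
\|p(1)-\Phi_1^B(q_0)\|\le C_0K\eta. \tag{4}
$$

*Proof.* In this proof, $C$ denotes absolute constants. Let $\epsilon=b_3-b_1\le1$. Subtracting $b_2I$ from both $A$ and $B$ changes neither vector field. The equations are also preserved when $A,B,p,q_0,s,\Delta$ all change sign. We may therefore assume

$$
Bs=b_3s,\qquad -\epsilon/2\le b_1\le b_2=0,\qquad \epsilon/2\le b_3\le\epsilon .
$$

By (2), both $p(t)$ and $q(t)=\Phi^B_t(q_0)$ have norm less than $2K$ on $[0,1]$.

If $\epsilon K\le1$, then (3) gives $\|\dot p-\dot q\|\le4\|p-q\|+5K\eta$, and (4) follows from Gronwall's inequality. From now on let $\epsilon K>1$, so that $\|A-B\|\le\epsilon\eta$.

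*Step 1: the period.* For a symmetric $M$ with eigenvalues $m_1\le m_2\le m_3$, put $\alpha=m_3-m_2$, $\beta=m_3-m_1$, and

$$
g_M(x)=x\cdot Mx-m_2\|x\|^2,\qquad X=\alpha\,(x\cdot Mx-m_1\|x\|^2),\qquad Y=\beta\,g_M(x).
$$

These three functions are constant along $\Phi^M$. Consider the open set

$$
\mathcal D=\{(M,x):\ \|M-B\|<\epsilon/8,\ \ \|x\|<2K,\ \ g_M(x)>\epsilon K^2/4\}.
$$

By Weyl's inequality, each ordered eigenvalue is a 1-Lipschitz function of $M$. Therefore, on $\mathcal D$,

$$
\|M\|\le2\epsilon,\qquad \frac\epsilon4\le\alpha\le\beta\le2\epsilon,\qquad \frac{(\epsilon K)^2}{16}\le X,Y\le16(\epsilon K)^2. \tag{5}
$$

Fix $(M,x)\in\mathcal D$. In a right-handed orthonormal eigenbasis of $M$, the flow is

$$
\dot x_1=\alpha x_2x_3,\qquad \dot x_2=-\beta x_1x_3,\qquad \dot x_3=(\beta-\alpha)x_1x_2 .
$$

Since $g_M=\alpha x_3^2-(\beta-\alpha)x_1^2>0$, the coordinate $x_3$ never vanishes. The complex variable $z=\sqrt\beta x_1+i\sqrt\alpha x_2$ satisfies $\dot z=-i\sqrt{\alpha\beta}\,x_3z$.

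If $z\ne0$, write $z=|z|e^{i\theta}$. Then $|z|$ is constant, $\theta$ is strictly monotone, and

$$
X=\alpha\beta x_3^2+(\beta-\alpha)|z|^2\sin^2\theta,\qquad Y=\alpha\beta x_3^2-(\beta-\alpha)|z|^2\cos^2\theta .
$$

It follows that $\dot\theta^2=\alpha\beta x_3^2=X\cos^2\theta+Y\sin^2\theta$. So both $z$ and $x_3$ return to their initial values after the time

$$
P=\int_0^{2\pi}\frac{d\theta}{\sqrt{X\cos^2\theta+Y\sin^2\theta}}\in\Big[\frac{\pi}{2\epsilon K},\frac{8\pi}{\epsilon K}\Big]. \tag{6}
$$

If $z=0$, then $x$ is an equilibrium. In both cases $\Phi^M_P(x)=x$.

*Step 2: sensitivity of the flow.* Take $(M,x),(M',x')\in\mathcal D$, and put $D=\epsilon\|x-x'\|+K\|M-M'\|$. Weyl's inequality and (5) give $|X-X'|+|Y-Y'|\le C\epsilon KD$. On the square of values $(X,Y)$ allowed by (5), the partial derivatives of the integral (6) are bounded by $C(\epsilon K)^{-3}$. Thus

$$
|P-P'|\le CD/(\epsilon K)^2 .
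$$

Write $t\in[0,1]$ as $t=nP+\tau$, with an integer $0\le n\le\epsilon K$ and $0\le\tau\le\min\{1,P\}$. By periodicity,

$$
\Phi^M_t(x)=\Phi^M_\tau(x),\qquad \Phi^{M'}_t(x')=\Phi^{M'}_{\tau+n(P-P')}(x').
$$

The second orbit has speed at most $8\epsilon K^2$, so the time shift $n(P-P')$ moves its point by at most $CKD$. Since $\epsilon K\tau\le8\pi$ and $\tau\le1$, (3) and Gronwall's inequality give

$$
\|\Phi^M_\tau(x)-\Phi^{M'}_\tau(x')\|\le C\big(\|x-x'\|+K^2\|M-M'\|\big).
$$

Adding the two contributions, we obtain

$$
\|\Phi^M_t(x)-\Phi^{M'}_t(x')\|\le CK\big(\|x-x'\|+K\|M-M'\|\big),\qquad 0\le t\le1. \tag{7}
$$

As $\mathcal D$ is open, this also gives $\|\partial_x\Phi^M_t(x)\|\le CK$ on $\mathcal D$.

*Step 3: the disturbance.* The hypothesis on $p(0)$ implies

$$
g_B(p(0))\ge\frac\epsilon2\Big(\frac{16}{25}-\frac1{25}\Big)K^2=0.3\,\epsilon K^2 .
$$

Each of $|g_B(q_0)-g_B(p(0))|$ and $|g_A(p(0))-g_B(p(0))|$ is at most $8\eta\epsilon K^2$. If $a_2$ is the middle eigenvalue of $A$, then

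$$
\Big|\frac d{dt}g_A(p)\Big|=|2\Delta\cdot(A-a_2I)p|\le8\eta\epsilon K^2 .
$$

Since $16\eta<0.05$, the pairs $(B,q_0)$ and $(A,p(t))$, $0\le t\le1$, lie in $\mathcal D$.

Differentiating $t\mapsto\Phi^A_{1-t}(p(t))$ and integrating yields the Alekseev–Gröbner formula

$$
p(1)-\Phi_1^A(p(0))=\int_0^1\partial_x\Phi^A_{1-t}(p(t))\,\Delta(t)\,dt .
$$

The right side has norm at most $CK\eta$. By (7), the same is true of $\Phi^A_1(p(0))-\Phi^B_1(q_0)$. This proves (4). ∎

### B. Inertia Estimation

The first stage occupies $[0,3)$. Choose a design constant $k_J\ge1$. When the first measurement arrives at $t=1$, set

$$
K_0=\rho\,(k_J+\|\Omega_y(0)\|),\qquad w_0=\frac1{500\rho K_0},\qquad t_i=1+iw_0\quad(i=0,1,2,3).
$$

Apply $u=(K_0/w_0)e_i$ on $[t_{i-1},t_i)$ for $i=1,2,3$, and $u=0$ on the rest of $[0,3)$.

For a symmetric $M$, let $\mathcal Y(M)$ be the matrix with columns

$$
\mathcal Y_i(M)=M\big(\Omega_y(t_i)-\Omega_y(t_{i-1})\big)+\int_{t_{i-1}}^{t_i}\Omega_y\times M\Omega_y\,dt .
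$$

The linear map $\mathcal Y$ is available by $t=3$. Put $\bar J=I$ for $t<3$, and from then on

$$
\bar J=\operatorname*{arg\,min}_{M=M^T,\ I\le M\le\rho I}\|\mathcal Y(M)-K_0I\|_F,\qquad B=\bar J^{-1}.
$$

**Proposition 5.** Suppose that Assumptions 1 and 2 hold with $\mu\le1/20$. Then $\|p\|\le5K_0$ and $\|\Omega_y\|\le6K_0$ on $[0,3]$. For $t\ge3$,

$$
\|A-B\|\le\|\tilde J\|_F\le\frac{21\rho^2\mu}{K_0}. \tag{8}
$$

*Proof.* Since $\|p(0)\|\le K_0$, the first two bounds follow from (2). Integrating (2) over one pulse gives

$$
\|\Omega(t_i)-\Omega(t_{i-1})-K_0Ae_i\|\le w_0(25K_0^2+\mu)\le26w_0K_0^2 .
$$

The integral in $\mathcal Y_i(M)$ has norm at most $36w_0K_0^2\|M\|$. Using $K_0\ge\rho$, we get

$$
\|\mathcal Y_i(M)-K_0MAe_i\|\le(62w_0K_0^2+2\mu)\|M\|\le\frac{K_0}{4\rho}\|M\| .
$$

Because $\|MA\|_F\ge\|M\|_F/\rho$, every symmetric $M$ satisfies

$$
\|\mathcal Y(M)\|_F\ge\Big(1-\frac{\sqrt3}4\Big)\frac{K_0}\rho\|M\|_F\ge\frac{K_0}{2\rho}\|M\|_F . \tag{9}
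$$

Next, integrate (1) over one pulse and replace $\Omega$ by $\Omega_y$. By (3),

$$
\|\mathcal Y_i(J)-K_0e_i\|\le w_0\mu+2\rho\mu+11w_0\rho K_0\mu\le3\rho\mu .
$$

The matrix $J$ is feasible in the minimization, so the residual of $\bar J$ is no larger than that of $J$. Hence $\|\mathcal Y(\tilde J)\|_F\le6\sqrt3\rho\mu$. Together with (9) and $12\sqrt3<21$, this proves the second inequality in (8). The first follows from $A-B=-A\tilde JB$. ∎

### C. Detumbling

The second stage starts at $k=3$ and runs in cycles of length 3. At the start $k$ of a cycle, the torque has been zero on $[k-1,k)$, and $y=\|\Omega_y(k-1)\|$ is available. If $y\le1$, the stage ends, and we put $k_0=k$. Otherwise, let $s$ be a spin axis of $B$, set

$$
K=20\rho y,\qquad w=\frac1{20K},\qquad t_b=k+1+w,
$$

and proceed as follows.

1. *Spin up.* Apply $u=(K/w)s$ on $[k,k+w)$.
2. *Coast.* Apply $u=0$ on $[k+w,t_b)$. At time $t_b$, compute $q_0=\bar J\Omega_y(k+w)$ and $q_1=\Phi_1^B(q_0)$.
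3. *Brake.* On $[t_b,t_b+w)$, apply $u=\dot q-f_B(q)$, where $q(t)=\big(1-(t-t_b)/w\big)q_1$.
4. *Wait.* Apply $u=0$ until $k+3$, when the next cycle starts.

**Proposition 6.** There are positive constants $\kappa_0\le1/20$ and $C$, depending only on $\rho$, with the following property. If Assumptions 1 and 2 hold with $\mu\le\kappa_0$, and $r=k_J+\|\Omega(0)\|$, then

$$
k_0\le9+\frac{6\log r}{\log(1/\mu)}, \tag{10}
$$

where the fraction is read as zero if $\mu=0$. Moreover, $\|\Omega\|\le Cr$ and $\|u\|\le Cr^2$ on $[0,k_0)$.

*Proof.* Here $C$ denotes constants depending only on $\rho$. Consider a cycle with $1<y\le6K_0$. By (2),

$$
\|p(k)\|\le\rho(y+\mu)+\mu\le K/10,
$$

and $\|p\|\le1.2K$ on $[k,t_b]$. Consequently,

$$
\|p(k+w)-Ks\|\le K/10+w(1.44K^2+\mu)\le K/5 .
$$

Since $K\le120\rho K_0$, (8) gives $K\|A-B\|\le K\|\tilde J\|_F\le C\mu$. Also,

$$
\|p(k+w)-q_0\|\le1.2K\|\tilde J\|+\rho\mu\le C\mu .
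$$

For small $\kappa_0$, Proposition 4 therefore applies on $[k+w,t_b]$ with $\eta\le C\mu$. It yields $\|p(t_b)-q_1\|\le CK\mu$.

We have $\|q_1\|=\|q_0\|\le1.3K$. Thus $\|u\|\le28K^2$ and, by (2), $\|p\|\le3K$ throughout the cycle. During braking, (3) gives

$$
\|\dot p-\dot q\|\le5K\|p-q\|+2K^2\|A-B\|+\mu .
$$

Braking lasts $1/(20K)$ and ends with $q=0$. Gronwall's inequality then gives $\|p(t_b+w)\|\le CK\mu$. By (2), the value of $y$ at the start of the next cycle satisfies

$$
y^+=\|\Omega_y(k+2)\|\le CK\mu+2\mu\le C\mu y\le\sqrt\mu\,y, \tag{11}
$$

after reducing $\kappa_0$ once more.

By Proposition 5, the first value of $y$ is at most $6K_0\le12\rho r$. By induction, $y\le6K_0$ and (11) hold in every cycle. The bounds on $\Omega$ and $u$ follow from those above and from the first stage, where $\|u\|\le500\rho K_0^2$.

Finally, take $\kappa_0\le(12\rho)^{-2}$. If $\mu>0$ and an $N$th cycle is executed, then

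$$
1<12\rho r\,\mu^{(N-1)/2}\le r\mu^{(N-2)/2},
$$

so $N\le2+2\log r/\log(1/\mu)$. If $\mu=0$, at most one cycle is executed. Since $k_0=3+3N$ after $N$ cycles, (10) follows. ∎

### D. Robust Adaptive Attitude Tracking

The last stage starts at $k_0$. For an integer $k\ge k_0$, let $(\check R_k,\check\Omega_k)$ be the solution of (1) with $\bar J$ in place of $J$, with $\Delta=0$, and with the torque actually applied, starting from $(R_y,\Omega_y)(k-1)$ at time $k-1$. Its value at time $k$ can be computed at time $k$.

Choose $\xi_k,v_k\in\mathbb R^3$ such that

$$
\exp\hat\xi_k=R_d(k)^T\check R_k(k),\qquad \|\xi_k\|\le\pi,\qquad v_k=\check\Omega_k(k)-\exp(-\hat\xi_k)\,\Omega_d(k).
$$

With $\tau=t-k\in[0,1]$, $\ell_0=1-3\tau^2+2\tau^3$ and $\ell_1=\tau(1-\tau)^2$, define the planned motion by

$$
\begin{aligned}
Q&=\exp(\ell_0\hat\xi_k)\exp(\ell_1\hat v_k), & \chi&=\dot\ell_0\exp(-\ell_1\hat v_k)\,\xi_k+\dot\ell_1v_k,\\
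R_p&=R_dQ, & \Omega_p&=Q^T\Omega_d+\chi .
\end{aligned} \tag{12}
$$

On $[k,k+1)$, apply

$$
u=\bar J\dot\Omega_p+\Omega_p\times\bar J\Omega_p . \tag{13}
$$

No future value of the command is needed. The three stages together form a controller with delay $h$ that depends only on $h,\lambda_m,\lambda_M$ and $k_J$. We state the main result in the original units.

**Proposition 7.** For every $\rho\ge1$ and $\omega\ge0$, there are constants $\kappa\in(0,1)$ and $C>0$, depending only on $\rho$ and $\omega$, with the following property. Let $h>0$ and $k_J\ge1$, and suppose that Assumptions 1–3 hold with $\mu\le\kappa$. For any initial state in $\mathsf{SO}(3)\times\mathbb R^3$, put

$$
r=k_J+h\|\Omega(0)\|,\qquad T=h\Big(10+\frac{6\log r}{\log(1/\mu)}\Big).
$$

Then the controller above guarantees:

(i) For all $t\ge0$, we have $h\|\Omega\|\le Cr$ and $h^2\|u\|\le C\lambda_mr^2$.

(ii) For all $t\ge3h$, we have $\|\tilde J\|_F\le21\lambda_M\mu/k_J$.

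(iii) For all $t\ge T$,

$$
\|R-R_d\|+h\|e_\Omega\|+\frac{h^2}{\lambda_m}\|u-u_d\|\le C\mu .
$$

In particular, if $\mu=0$, the estimate is exact from $t=3h$ and tracking is exact from $t=10h$.

*Proof.* We work in normalized variables with $\kappa\le\kappa_0$. Here $C$ denotes constants depending only on $\rho$ and $\omega$. Part (ii) follows from (8) and $K_0\ge\rho k_J$. Part (i) holds on $[0,k_0)$ by Proposition 6.

*Step 1: the planned motion.* From (12), $\dot Q=Q\hat\chi$, and hence $\dot R_p=R_p\hat\Omega_p$. By the endpoint values of $\ell_0,\ell_1$ and their derivatives, $(R_p,\Omega_p)$ starts at $(\check R_k,\check\Omega_k)(k)$ and ends on the command. In view of (13) and uniqueness of solutions, it coincides with $(\check R_k,\check\Omega_k)$ on $[k,k+1]$. In particular,

$$
(\check R_k,\check\Omega_k)(k+1)=(R_d,\Omega_d)(k+1). \tag{14}
$$

Put $V=\rho+\omega$. If $\|v_k\|\le V$, then $\|Q-I\|+\|\chi\|+\|\dot\chi\|\le C(\|\xi_k\|+\|v_k\|)$. Since $\dot\Omega_p=Q^T\dot\Omega_d-\hat\chi Q^T\Omega_d+\dot\chi$, we obtain

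$$
\|R_p-R_d\|+\|\Omega_p-\Omega_d\|+\|\dot\Omega_p-\dot\Omega_d\|\le C(\|\xi_k\|+\|v_k\|). \tag{15}
$$

We can therefore fix $W\ge2$ and $U$, depending only on $\rho$ and $\omega$, such that $\|v_k\|\le V$ implies $\|\Omega_p\|\le W-1$ and $\|u\|\le U$ on $[k,k+1)$.

*Step 2: prediction at bounded speed.* Let $t_*\in\{k,k+1\}$. Suppose that $\|\Omega(k-1)\|\le W$ and that $\|u\|\le U$ on $[k-1,t_*)$. By (2), the momenta $p$ and $\check p=\bar J\check\Omega_k$ have norm at most $\rho(W+1)+2U+2$ on this interval.

Initially they differ by at most $W\|\tilde J\|+\rho\mu\le C\mu$. Hence (3), (8) and Gronwall's inequality give $\|p-\check p\|\le C\mu$. Furthermore,

$$
\Omega-\check\Omega_k=A(p-\check p)+(A-B)\check p,\qquad \frac d{dt}(R\check R_k^T)=R\,(\Omega-\check\Omega_k)^\wedge\check R_k^T .
$$

As $\|R-\check R_k\|=\|R\check R_k^T-I\|$ is initially at most $\mu$, there is a constant $C_1=C_1(\rho,\omega)$ such that

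$$
\|R-\check R_k\|+\|\Omega-\check\Omega_k\|\le C_1\mu\quad\text{on }[k-1,t_*]. \tag{16}
$$

Choose $\kappa=\min\{\kappa_0,1/(2C_1)\}$.

*Step 3: induction.* We claim that, for every integer $k\ge k_0$,

$$
\|\Omega(k-1)\|\le W,\qquad \|u\|\le U\ \text{on }[k-1,k),\qquad \|v_k\|\le V. \tag{17}
$$

For $k=k_0$, we have $\|\Omega_y(k_0-1)\|\le1$ and $u=0$ on $[k_0-1,k_0)$. This gives the first two bounds. Conservation of $\|\check p\|$ gives $\|\check\Omega_{k_0}(k_0)\|\le\rho$, and hence the third.

Assume (17) for $k$. By Step 1, $\|u\|\le U$ on $[k,k+1)$, so (16) holds on $[k-1,k+1]$. Thus $\|\Omega\|\le W$ on $[k,k+1]$, and the first two bounds in (17) hold for $k+1$.

We may now apply (16) also to $(\check R_{k+1},\check\Omega_{k+1})$ on $[k,k+1]$. Comparing both predictions with the true state at time $k+1$ and using (14), we find that at this time

$$
\|\check R_{k+1}-R_d\|+\|\check\Omega_{k+1}-\Omega_d\|\le2C_1\mu .
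$$

For $\|\xi\|\le\pi$, we have $\|\exp\hat\xi-I\|=2\sin(\|\xi\|/2)\ge2\|\xi\|/\pi$. Therefore

$$
\|\xi_{k+1}\|\le\pi C_1\mu,\qquad \|v_{k+1}\|\le2(1+\omega)C_1\mu\le V. \tag{18}
$$

This proves the claim. It also completes (i), since $r\ge1$.

For $t\ge k_0+1$, (18) bounds the left side of (15) by $C\mu$. With (16), this gives $\|R-R_d\|+\|\Omega-\Omega_d\|\le C\mu$, and so

$$
\|e_\Omega\|\le\|\Omega-\Omega_d\|+\omega\|R-R_d\|\le C\mu .
$$

Equations (8), (13) and (15) give $\|u-u_d\|\le C\mu$. By (10), $k_0+1\le T$, which proves (iii). ∎

**Remark 8.** In the setting of [1], the measurements are exact and undelayed, so $h$ is a design parameter. For any $\delta$ and any command with bounded $\Omega_d,\dot\Omega_d$, every sufficiently small $h$ satisfies the hypotheses with $\omega=1$. From every initial state, we then obtain after a finite time

$$
\|R-R_d\|\le\frac{C\delta h^2}{\lambda_m},\qquad \|e_\Omega\|\le\frac{C\delta h}{\lambda_m},\qquad \|\tilde J\|_F\le\frac{21\rho\delta h^2}{k_J},\qquad \|u-u_d\|\le C\delta .
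$$

Thus, for such commands, all three errors of [1, Proposition 8] can be made arbitrarily small, globally and without any excitation condition on the command.

**Remark 9.** Time-stamped measurements with varying delays of at most $h$ are covered by buffering. An additional constant input delay is covered by including it in $h$, provided that the command is known that far ahead and the actuator initially applies no torque.

**Remark 10.** The torque bound in (i) is quadratic in the initial angular velocity, like the gyroscopic term in the control law of [1]. The controller is discontinuous and has memory, so the topological obstruction of [18] does not apply. It performs its initial maneuver even when the initial error is zero. Proposition 7 therefore asserts global uniform ultimate boundedness, not Lyapunov stability.

## IV. Examples That Limit Every Controller

In this section the measurements are exact, so $\mu=\delta h^2/\lambda_m$. The controller may know $J$ and $\delta$, and it may apply arbitrarily large torques. All disturbances below satisfy $\|\Delta\|\le\delta$.

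### A. An Axisymmetric Body

For a stabilizable linear system, predictor feedback keeps the state bounded under every bounded disturbance, whatever the delay. This fails for a rigid body, because an axial disturbance can turn the transverse momentum before the controller observes the change.

**Proposition 11.** Let $J=\mathrm{diag}[\lambda_M,\lambda_M,\lambda_m]$ with $\rho>1$, and put $\gamma=1-1/\rho$. Fix any command and any controller with delay $h$.

(i) If $\gamma\mu>8\pi$, then for every initial state there is a disturbance for which $\limsup_{t\to\infty}\|\Omega(t)\|=\infty$.

(ii) Let $0<\gamma\mu\le8\pi$. For every $R(0)$, every $\Omega_0>0$ and every integer $n\ge0$, there are a disturbance and a choice $\Omega(0)=\pm\Omega_0e_1$ for which

$$
\|\Omega(nh/2)\|\ge\Omega_0\sin^n(\gamma\mu/16).
$$

*Proof.* In normalized variables, $z=p_1-ip_2$ satisfies $\|\Omega\|\ge|z|/\rho$ and

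$$
\dot z=i\gamma p_3z+(u_1-iu_2)+(\Delta_1-i\Delta_2),\qquad \dot p_3=u_3+\Delta_3 . \tag{19}
$$

We use a random disturbance and then select one realization. Let $\sigma_j,\zeta_j$, for $j\ge-1$, be independent uniform signs. Let $\mathcal F_j$ be generated by the signs with index at most $j$, with $\mathcal F_{-2}$ trivial. In (i) the initial state is fixed, and in (ii) we take $\Omega(0)=\sigma_{-1}\Omega_0e_1$. In both cases $p_3(0)$ is deterministic.

Fix $a,c\ge0$ with $a^2+c^2=\mu^2$. For $j\ge0$, let $\Delta_3=\sigma_ja$ on the first half of $I_j=[j/2,(j+1)/2)$, and $\Delta_3=-\sigma_ja$ on the second half. On $I_j$, also let

$$
\Delta_1-i\Delta_2=\zeta_jc\,e^{i\theta_j(t)},\qquad \theta_j(t)=\gamma\int_{j/2}^tp_3\,d\tau .
$$

Because of the delay, the torque on $[0,(j+1)/2)$ is $\mathcal F_{j-2}$-measurable. The integral of $\Delta_3$ over each earlier interval is zero. Hence, on $I_j$, $p_3$ is an $\mathcal F_{j-2}$-measurable function plus $\sigma_j$ times a triangular pulse of area $a/16$.

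Put $\phi=\gamma a/16$ and $z_j=z(j/2)$. Solving (19) on $I_j$ gives

$$
z_{j+1}=U_je^{i\sigma_j\phi}\big(z_j+\zeta_jc/2\big)+G_j+\sigma_jH_j , \tag{20}
$$

where $|U_j|=1$, and $U_j,G_j,H_j$ are $\mathcal F_{j-2}$-measurable. The last two terms are the contribution of $u_1-iu_2$. Given $\mathcal F_{j-2}$, this contribution depends only on $\sigma_j$.

The variable $z_j$ is $\mathcal F_{j-1}$-measurable. Define its conditional variance

$$
S_j=\mathbb E\big[\,|z_j-\mathbb E[z_j\mid\mathcal F_{j-2}]|^2\bigm|\mathcal F_{j-2}\big].
$$

Given $\mathcal F_{j-1}$, expand (20) in the orthonormal functions $1,\sigma_j,\zeta_j,\sigma_j\zeta_j$. This gives

$$
S_{j+1}=|iU_jz_j\sin\phi+H_j|^2+c^2/4 .
$$

A second moment about any point is at least the variance. Since $U_j$ and $H_j$ are $\mathcal F_{j-2}$-measurable, it follows that

$$
\mathbb E[S_{j+1}\mid\mathcal F_{j-2}]\ge S_j\sin^2\phi+c^2/4,\qquad \mathbb E\big[|z_j|^2\bigm|\mathcal F_{j-2}\big]\ge S_j . \tag{21}
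$$

For (i), take $a=8\pi/\gamma$, so that $\phi=\pi/2$ and $c>0$. Iterating (21) gives

$$
\mathbb E\big[|z_{j+n}|^2\bigm|\mathcal F_{j-2}\big]\ge nc^2/4\qquad\text{for all }j,n\ge0 .
$$

Hence every finite sequence of signs has a finite continuation along which $|z|^2$ reaches $nc^2/4$. Concatenating such continuations for $n=1,2,\dots$ produces one disturbance for which $z$ is unbounded.

For (ii), take $a=\mu$ and $c=0$. Then $S_0=\rho^2\Omega_0^2$, and (21) gives $\mathbb E|z_n|^2\ge\rho^2\Omega_0^2\sin^{2n}\phi$. Some realization attains at least this mean. ∎

### B. A Spherical Body

**Proposition 12.** Let $J=\lambda_mI$ and $R_d\equiv I$. For every controller with delay $h$ and every initial state, there is a disturbance for which

$$
\limsup_{t\to\infty}h\|e_\Omega\|\ge\mu,\qquad \limsup_{t\to\infty}\|R-R_d\|\ge\frac{\mu}{2(1+\mu)} .
$$

*Proof.* In normalized variables, $e_\Omega=\Omega$ and $\dot\Omega=u+\Delta$. Once the disturbance is fixed on $[0,k)$, the torque on $[k,k+1)$ is fixed as well. The two continuations $\Delta=\pm\mu e_1$ give solutions with $\Omega_+-\Omega_-=2\mu(t-k)e_1$. One of them therefore has $\|\Omega(k+1)\|\ge\mu$.

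Let $m$ be the maximum of $\|R_\pm-I\|$ over both signs and over $[k,k+1]$. We have

$$
\frac d{dt}(R_+R_-^T)=2\mu(t-k)\,R_+\hat e_1R_-^T,\qquad \|R_+\hat e_1R_-^T-\hat e_1\|\le2m .
$$

Integration gives

$$
2m\ge\|R_+(k+1)R_-(k+1)^T-I\|\ge\mu(1-2m),
$$

so $m\ge\mu/(2+2\mu)$. For even $k$, choose the sign that attains the velocity bound. For odd $k$, choose the sign that attains the attitude bound. ∎

**Remark 13.** Fix $\rho>1$, $k_J=1$ and $R_d\equiv I$, and consider the worst case over the bodies of Assumption 1. The examples match Proposition 7 in three respects.

*Disturbance size.* Boundedness from all initial states is achievable if $\delta\le\kappa\lambda_m/h^2$, and impossible if $\delta>(8\pi/\gamma)\lambda_m/h^2$. The critical value of $\delta h^2/\lambda_m$ is therefore positive and finite.

*Accuracy.* By Proposition 12, the bounds $C\delta h^2/\lambda_m$ on the attitude error and $C\delta h/\lambda_m$ on the angular velocity error can be improved only in the constant.

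*Settling time.* Let $0<\mu\le\min\{\kappa,1/C,\gamma/(8\pi)\}$ and $h\Omega_0\ge1$. Proposition 7 guarantees $h\|\Omega\|\le1$ from time $T$ on. Suppose another controller guarantees this from time $T'$ on, whenever $\|\Omega(0)\|=\Omega_0$. Since $\sin(\gamma\mu/16)\ge\gamma\mu/(8\pi)\ge\mu^2$, Proposition 11(ii) with $n=\lceil2T'/h\rceil$ gives

$$
T'\ge\frac h4\,\frac{\log(h\Omega_0)}{\log(1/\mu)}-\frac h2 .
$$

Thus $T$ is optimal up to an absolute factor and a fixed number of delays.

## V. Conclusion

Robust adaptive attitude tracking on $\mathsf{SO}(3)$ is possible from every initial state under a known measurement delay of any length. The requirements are known inertia bounds, a command with bounded angular velocity and acceleration, unsaturated torque, and a disturbance and noise level below a threshold that does not depend on the initial state. An axisymmetric body shows that some threshold is necessary.

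The constant $\kappa$ produced by our estimates is very conservative, and we have not determined the exact threshold. The results are theoretical, and the controller has not been tested in simulation or on hardware. We leave open whether a global result holds under a fixed torque limit.
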